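# Consensus-based optimization with memory effects: exact convergence at fixed temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Consensus-Based Optimization with Memory Effects (CBO-ME), in which the consensus point is a Gibbs average of the personal bests. Borghi, Grassi and Pareschi proved that its mean-field dynamics attains a prescribed accuracy at some time, provided the noise is weak and the inverse temperature $\alpha$ is large in terms of that accuracy. We show that the dynamics converges to the exact global minimizer as $t\to\infty$ for a fixed, finite $\alpha$. The threshold on $\alpha$ depends only on the objective and the initial law, and it vanishes for convex objectives. Convergence in mean holds for every noise strength. The only added hypothesis is that the memory responds to every improvement, and it cannot be dropped. We then bound the error of the $N$-particle system by $C((1+t)^{-\theta}+N^{-1/\kappa})$ at all times, with explicit exponents, and give a matching lower bound. Finally, we treat the time-discrete algorithm with exact memory and random selection.

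**Contents.** 1 Introduction · 2 Consensus-based optimization with memory effects · 3 Theoretical analysis · 4 Conclusions · A Proofs

## 1 Introduction

Particle-based metaheuristics minimize a function from point evaluations alone, by letting a population of candidate solutions share information. Consensus-Based Optimization (CBO) [18] is among the few with a developed convergence theory. Its particles drift towards a weighted average of the population, the consensus point, and diffuse in proportion to their distance from it. The weights are Gibbs factors with inverse temperature $\alpha$. Convergence proofs [6, 9] rest on the Laplace principle, which places the consensus point near the minimizer when $\alpha$ is large. The required $\alpha$ diverges as the target error tends to zero.

Personal bests were brought into this framework by Totzeck and Wolfram [20] and by Grassi and Pareschi [11]. The closest work to ours is that of Borghi, Grassi and Pareschi [3], who introduced CBO-ME. They consider objectives that are convex near a unique global minimizer $x^*$ lying in the support of the initial law, and drift and noise strengths with $2\lambda>\sigma^2$. Their main result [3, Theorem 4.1] states that, for each $\varepsilon>0$, the mean-field process satisfies
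$$
\min_{t\in[0,T^*]}\mathbb E|X_t-x^*|^2\le\varepsilon \tag{1.1}
$$
when $T^*$ and $\alpha$ are large enough, depending on $\varepsilon$.

The other guarantees for memory models that we know of tie $\alpha$ to the accuracy in the same way. Riedl [19] proves exponential decay down to a prescribed error, for a different memory rule and without local convexity. Huang, Qiu and Riedl [16] show that a second-order model with well-prepared data converges to a point that becomes optimal as $\alpha\to\infty$; see also [14]. The long-time analyses of memoryless variants in [1, 4, 8, 15] also locate the consensus point by taking $\alpha$ large. Uniform-in-time propagation of chaos for memoryless CBO is proved in [10], and a continuous-time limit with unregularized personal bests is derived in [2].

In this work we show that, for the model of [3], the parameter $\alpha$ is needed only to select the right basin. Inside that basin the memory removes the remaining error. We replace (1.1) by convergence to zero, for one fixed $\alpha$, of the errors of the positions, the personal bests and the consensus point. To our knowledge, this is the first such result for CBO with memory. The proof applies directly to finitely many particles and gives the worst-case order of the error in both time and population size.

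Section 2 recalls the algorithm and explains the mechanism. Section 3 states the results, and Section 4 collects final remarks. All proofs are in Appendix A.

## 2 Consensus-based optimization with memory effects

We seek the global minimizer $x^*$ of a continuous function $\mathcal F:\mathbb R^d\to\mathbb R$. Adding a constant to $\mathcal F$ does not affect the dynamics, so we assume $\mathcal F(x^*)=0$. We write
$$
w(y)=e^{-\alpha\mathcal F(y)},\qquad K_a=\{x:\mathcal F(x)\le a\}.
$$

### 2.1 Particles update rule

At step $k$, each particle $i$ in the active set $I_k$ has a position $x_i^k$ and a personal best $y_i^k$. The $N_0$ initial points $x_i^0=y_i^0$ are independent with law $\rho_0$. The update of [3] is
$$
m_k=\frac{\sum_{i\in I_k}y_i^k\,w(y_i^k)}{\sum_{i\in I_k}w(y_i^k)},\qquad
x_i^{k+1}=x_i^k+\lambda(m_k-x_i^k)+\sigma(m_k-x_i^k)\otimes\xi_i^k. \tag{2.1}
$$
Here the $\xi_i^k$ are independent standard Gaussian vectors and $\otimes$ is the component-wise product. One sets $y_i^{k+1}=x_i^{k+1}$ if $\mathcal F(x_i^{k+1})<\mathcal F(y_i^k)$, and $y_i^{k+1}=y_i^k$ otherwise.

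### 2.2 Random selection strategy

After each update, a size $N_{k+1}\in[N_{\min},N_k]$ is chosen, and $I_{k+1}$ is drawn uniformly among the subsets of $I_k$ of that size. In [3] the size is determined by the decay of the variance. We allow any rule that depends on the past of the system.

### 2.3 Comparison with CBO

Without memory, a population concentrated at any point is stationary, and it keeps no trace of better points visited earlier. With memory, as in the fully informed swarm of [17], those points continue to enter the average.

Suppose, informally, that $\mathcal F$ is convex and that the positions have settled at $m$. Every particle then samples $m$, so no personal best is worse than $m$. By Jensen's inequality, $\mathcal F(m)$ is at most the weighted average of the personal best values. These two facts force all the personal best values to coincide, so $m$ is as good as the best of them. This reasoning does not involve the size of $\alpha$. Lemma A.5 gives a rigorous version that assumes neither global convexity nor that the system settles.

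## 3 Theoretical analysis

### 3.1 Mean-field approximation

For $\lambda,\nu,\beta>0$ and $\sigma\ge0$, the continuous-in-time model of [3] is
$$
\begin{cases}
dX_t=\lambda(m_t-X_t)\,dt+\sigma(m_t-X_t)\otimes dB_t,\\
dY_t=\nu(X_t-Y_t)S^\beta(X_t,Y_t)\,dt,
\end{cases}
\qquad m_t=\frac{\langle Y_t\,w(Y_t)\rangle}{\langle w(Y_t)\rangle}, \tag{3.1}
$$
with $Y_0=X_0\sim\rho_0$ independent of the Brownian motion $B$. We use this notation for two systems.

- For $N\in\mathbb N$, there are $N$ particles with independent initial data and Brownian motions, and $\langle\varphi\rangle=N^{-1}\sum_i\varphi^i$. We usually omit the index $i$.
- For $N=\infty$, we set $\langle\varphi\rangle=\mathbb E\varphi$, and (3.1) is the mean-field process.

The following assumptions hold throughout.

**Assumption 3.1.** The objective satisfies:

- **A1.** For some $L,c_l>0$, we have $|\mathcal F(x)-\mathcal F(x')|\le L(1+|x|+|x'|)|x-x'|$ for all $x,x'$, and $\mathcal F(x)\ge c_l|x|^2$ for large $|x|$.
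- **A2.** The global minimizer $x^*$ is unique, and $\mathcal F$ is convex in a neighborhood of it.

**Assumption 3.2.** We have $S^\beta(x,y)=2\psi(\beta(\mathcal F(y)-\mathcal F(x)))$, where:

- **A3.** The function $\psi:\mathbb R\to[0,1]$ is non-decreasing, $1$-Lipschitz, and zero on $(-\infty,0]$.
- **A4.** $\psi(s)>0$ for every $s>0$.

Conditions A1–A3 follow from Assumptions 4.1–4.3 of [3]. Condition A4 is new, and Remark 3.1 shows that it is necessary.

We call $\alpha>0$ *admissible* if there are $\delta,h>0$ such that:

1. $K_\delta$ is convex and $\mathcal F$ is convex on $K_\delta$;
2. every probability measure $\pi$ with $\int\mathcal F\,d\pi\le h$ has its barycenter in $K_{\delta/2}$;
3. $\int_{K_\delta}w\,d\rho_0>e^{-\alpha h}$.

These conditions do not involve $\lambda,\sigma,\nu,\beta$ or $\psi$.

**Proposition 3.1 (Admissibility and existence).** *There is $h>0$, depending only on $\mathcal F$, such that every*
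$$
\alpha>\alpha_0:=\frac2h\log\frac1{\rho_0(K_{h/2})}
$$
*is admissible. The threshold is finite if $x^*\in\operatorname{supp}\rho_0$. If $\mathcal F$ is convex, every $\alpha>0$ is admissible for every $\rho_0$. For admissible $\alpha$ and every $N\in\mathbb N\cup\{\infty\}$, system (3.1) has a solution on $[0,\infty)$.*

### 3.2 Convergence in mean-field law

**Theorem 3.1 (Exact convergence at fixed temperature).** *Let $\alpha$ be admissible. Let $q\ge1$ satisfy $(q-1)\sigma^2<2\lambda$, and let $\rho_0$ have a finite $q$-th moment. Assume one of the following:*

*(a) $x^*\in\operatorname{supp}\rho_0$;*

*(b) $\sigma>0$, and $\operatorname{supp}\rho_0$ is convex with non-empty interior.*

*Then every solution of (3.1) with $N=\infty$ satisfies $m_t\to x^*$, $Y_t\to x^*$ almost surely, and*
$$
\lim_{t\to\infty}\mathbb E\big[|X_t-x^*|^q+|Y_t-x^*|^q\big]=0.
$$

Case (a) with $q=2$ is the setting of (1.1). One value of $\alpha$ now serves for every $\varepsilon$, and the error stays below $\varepsilon$ from some time on. The choice $q=1$ is allowed for every $\sigma$.

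In case (b), the minimizer may lie outside the initial support, although admissibility still requires mass in its basin. For a convex objective and $\sigma>0$, it gives convergence for every $\alpha>0$ from the uniform law on any box.

**Remark 3.1.** Suppose that $\psi(s_0)=0$ for some $s_0>0$. Take $\mathcal F(x)=x^2$ and $\rho_0$ uniform on $[0,\ell]$, with $\beta\ell^2\le s_0$. Then $Y_t=Y_0$ and $m_t=m_0>0$ at all times, whatever the value of $\alpha$. Thus, among the functions satisfying A3, Theorem 3.1 holds exactly for those satisfying A4.

### 3.3 Convergence rates

To obtain rates, we assume that for some $c>0$, $\kappa>0$ and $p\ge1$,
$$
\rho_0(K_s)\ge cs^\kappa,\qquad\psi(s)\ge cs^p\qquad\text{for }0<s\le1. \tag{3.2}
$$
Set
$$
\theta=\frac1{\kappa+p+\kappa p},\qquad\mathcal R(t,N)=(1+t)^{-\theta}+N^{-1/\kappa},
$$
where the last term is zero for $N=\infty$. For admissible $\alpha$, fix $\delta,h$ as above and define
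$$
\Omega_N=\big\{\langle w(X_0)\mathbf 1_{K_\delta}(X_0)\rangle\ge e^{-\alpha h}\big\}.
$$
Then $\Omega_\infty$ is the whole probability space. By Hoeffding's inequality, $\mathbb P(\Omega_N)\ge1-e^{-c'N}$ for some $c'>0$.

**Theorem 3.2 (Error bound at all times).** *Let $\alpha$ be admissible, let $q$ and the moment of $\rho_0$ be as in Theorem 3.1, and assume (3.2). There is a constant $C$ such that, for all $t\ge0$ and $N\in\mathbb N\cup\{\infty\}$,*
$$
\mathbb E\big[\mathbf 1_{\Omega_N}\mathcal F(m_t)\big]\le C\,\mathcal R(t,N).
$$
*If also $\mathcal F(x)\ge\eta|x-x^*|^\gamma$ near $x^*$, for some $\eta,\gamma>0$, then*
$$
\mathbb E\big[\mathbf 1_{\Omega_N}\langle|X_t-x^*|^q+|Y_t-x^*|^q\rangle\big]\le C\,\mathcal R(t,N)^{\min\{1,q/\gamma\}}.
$$

For example, suppose that the minimizer is non-degenerate and that $\rho_0$ has a density bounded below near it. Then $\gamma=2$ and $\kappa=d/2$. With $q=2$ and $\psi(s)=\min\{s_+,1\}$, the mean square error on $\Omega_N$ is at most $C((1+t)^{-1/(d+1)}+N^{-2/d})$.

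Under the hypotheses of Theorem 3.2, neither exponent in $\mathcal R$ can be improved, for any choice of the parameters.

**Theorem 3.3 (Matching lower bound).** *Fix $\alpha,\beta,\lambda,\nu,\kappa>0$, $\sigma\ge0$ and $p\ge1$, and suppose that $\psi(s)\le Cs^p$ for $s\ge0$. Let $d=1$ and $\mathcal F(x)=x^2$. Let $\rho_0([0,r])=(r/\ell)^{2\kappa}$ for $0\le r\le\ell$, where $2\alpha\ell^2\le1$. Then there is $c>0$ such that, for all $t\ge0$ and $N\in\mathbb N\cup\{\infty\}$,*
$$
\min\big\{\mathbb E\mathcal F(m_t),\ \mathbb E\langle X_t^2\rangle,\ \mathbb E\langle Y_t^2\rangle\big\}\ge c\,\mathcal R(t,N).
$$

In this example one may take $h=\ell^2$ and $\delta=2\ell^2$, so that $\mathbb P(\Omega_N)=1$. If $\psi(s)$ is of order $s^p$ near zero, then $\mathbb E\mathcal F(m_t)$ is exactly of order $\mathcal R(t,N)$.

**Remark 3.2.** The constants depend on $\mathcal F$, $\rho_0$, the dimension and the parameters, but not on $t$ or $N$. The limits $t\to\infty$ and $N\to\infty$ may therefore be taken in either order. Unlike the finite-horizon estimate in [3, Remark 4.1], no boundedness of the trajectories is assumed. The term $N^{-1/\kappa}$ is the accuracy that (3.2) guarantees for the best initial sample. Theorem 3.3 shows that in the worst case the dynamics does no better.

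### 3.4 Random selection analysis

The same mechanism acts in the algorithm of Section 2, with no regularization of the memory and no small time step.

**Theorem 3.4.** *Let $\alpha$ be admissible and $\sigma>0$. Assume that $\mathbb E\log|1-\lambda-\sigma\xi|<0$ for $\xi\sim\mathcal N(0,1)$. Let $I_\infty=\bigcap_kI_k$ be the set of particles that are never discarded. There is an event $\Omega'$ with $\mathbb P(\Omega')\ge1-Ce^{-cN_{\min}}$ on which, almost surely,*
$$
\limsup_{k\to\infty}\mathcal F(m_k)=\min_{i\in I_\infty}\ \inf_{k\ge0}\mathcal F(x_i^k).
$$
*If $\rho_0$ satisfies the first condition in (3.2), then*
$$
\mathbb E\Big[\mathbf 1_{\Omega'}\limsup_{k\to\infty}\mathcal F(m_k)\Big]\le CN_{\min}^{-1/\kappa}.
$$
*The constants do not depend on $N_0$, $N_{\min}$ or the rule for choosing $N_k$.*

The logarithmic condition is the usual stability condition for random affine recursions. It holds, for instance, when $(1-\lambda)^2+\sigma^2<1$.

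At finite $\alpha$, the consensus point thus becomes as good as the best point ever seen by a surviving particle. Schemes such as [5] enforce a property of this kind by using the best particle as the consensus point. The selection estimate [3, Theorem 4.2] is of a different nature: it compares two systems with common noise and bounded trajectories, with a constant depending on $k$.

## 4 Conclusions

In CBO-ME, a finite inverse temperature causes no asymptotic error at the mean-field level, once it is large enough to select the basin of the global minimizer. This holds in mean for every noise strength, and the worst-case error is of order $(1+t)^{-\theta}+N^{-1/\kappa}$. The lower bound uses a one-sided initial law, so faster rates remain possible when the initial particles surround the minimizer. We have not treated non-convex objectives whose optimal basin carries no initial mass.

## A Proofs

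### A.1 Notation and auxiliary lemmas

We translate so that $x^*=0$, fix an admissible $\alpha$ with its $\delta,h$, and write $K=K_\delta$. For $0\le a\le\delta$, the set $K_a$ is compact and convex and contains $0$. Positive constants $c,C$ may change from line to line and never depend on time or on $N$. By A1,
$$
c|x|^2-C\le\mathcal F(x)\le C(1+|x|^2). \tag{A.1}
$$

Let $(\mathcal A_t)$ be the filtration of the whole system, so that $\Omega_N\in\mathcal A_0$. Put $\bar{\mathbb E}\varphi=\mathbb E[\mathbf 1_{\Omega_N}\langle\varphi\rangle]$ and $\|\varphi\|_q=(\bar{\mathbb E}|\varphi|^q)^{1/q}$. For each particle, define
$$
S_t=S^\beta(X_t,Y_t),\qquad D_t=X_t-m_t,\qquad W_t=|X_t|^q+|Y_t|^q,
$$
$$
\chi_t=\mathbf 1_{\{Y_t\notin K\}},\qquad f_t=\min\{\mathcal F(Y_t),\delta\},\qquad u_t=(1-\chi_t)\big(\mathcal F(Y_t)-\mathcal F(X_t)\big)_+.
$$
Finally, let $e_t=\langle f_t\rangle$.

For any continuous path $X$, the equation for $Y$ has a unique global solution, since its right-hand side is locally Lipschitz with linear growth. Variation of constants gives
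$$
Y_t=e^{-\nu\int_s^tS}\,Y_s+\int_s^t\nu S_r\,e^{-\nu\int_r^tS}X_r\,dr, \tag{A.2}
$$
which is a convex combination. The first two lemmas use only the equation for $Y$, so they hold for arbitrary continuous paths $X$. The invariance in the first one was observed in [3, Lemma A.4].

**Lemma A.1.** *The functions $\chi_t$ and $f_t$ are non-increasing, and $-C\le\dot f_t\le-2\nu u_t\psi(\beta u_t)$ for almost every $t$.*

*Proof.* Suppose $Y_s\in K$, and let $\Pi$ be the projection onto $K$. From time $s$, solve the memory equation with $S^\beta(x,\Pi y)$ in place of $S^\beta(x,y)$. This coefficient is positive only when $x\in K$. By (A.2), the modified solution stays in $K$. It therefore solves the original equation, and it equals $Y$ by uniqueness.

While $Y_t\notin K$, we have $f_t=\delta$ and $u_t=0$. If $Y_t\in K$ and $S_t>0$, then $X_t\in K$ and
$$
Y_{t+\epsilon}=(1-\epsilon\nu S_t)Y_t+\epsilon\nu S_tX_t+o(\epsilon).
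$$
Convexity and Lipschitz continuity of $\mathcal F$ on $K$ give $-C\le\dot f_t\le-\nu S_tu_t=-2\nu u_t\psi(\beta u_t)$ wherever the derivative exists. If $S_t=0$, then $\dot Y_t=0$ and $u_t=0$. ∎

**Lemma A.2.** *On $\Omega_N$, we have $\langle w(Y_t)\rangle\ge e^{-\alpha h}$ and $m_t\in K_{\delta/2}$ for all $t$. The path $m$ is Lipschitz, and almost everywhere*
$$
|\dot m_t|\le C\langle u_t+\chi_t\rangle\le Ce_t\le C. \tag{A.3}
$$

*Proof.* By Lemma A.1, $w(Y_t)\ge w(Y_0)\mathbf 1_K(Y_0)$, which gives the first claim. Let $\pi_t$ be the probability measure with $\int\varphi\,d\pi_t=\langle\varphi(Y_t)w(Y_t)\rangle/\langle w(Y_t)\rangle$. By Jensen's inequality,
$$
\exp\Big(\alpha\int\mathcal F\,d\pi_t\Big)\le\int e^{\alpha\mathcal F}d\pi_t=\frac1{\langle w(Y_t)\rangle}\le e^{\alpha h}. \tag{A.4}
$$
By admissibility, the barycenter $m_t$ lies in $K_{\delta/2}$.

If $S_t>0$, then $\mathcal F(X_t)<\mathcal F(Y_t)$, so $|X_t|\le C(1+|Y_t|)$ by (A.1). Hence $|\dot Y_t|\le C(1+|Y_t|)S_t$. The local Lipschitz constants of $w(y)$ and $yw(y)$ at $y$ are at most $C(1+|y|)^2w(y)$, and $(1+|y|)^3w(y)$ is bounded. The time derivatives of $w(Y_t)$ and $Y_tw(Y_t)$ are therefore bounded by $CS_t$.

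Averaging and using the lower bound on the denominator gives $|\dot m_t|\le C\langle S_t\rangle$. To conclude, note that $S_t\le2\beta u_t+2\chi_t$ and $u_t+\delta\chi_t\le f_t\le\delta$. ∎

The next lemma uses a representation by geometric Brownian motion, as Ha, Jin and Kim [12] did for CBO with common noise. Define, component-wise,
$$
G_{r,t}=\exp\big(-(\lambda+\sigma^2/2)(t-r)-\sigma(B_t-B_r)\big).
$$
On $\Omega_N$ we have $dD_t=-\lambda D_t\,dt-\sigma D_t\otimes dB_t-\dot m_t\,dt$, where $\dot m$ is chosen progressively measurable. Itô's formula gives
$$
D_t=G_{s,t}\otimes D_s-\int_s^tG_{r,t}\otimes\dot m_r\,dr. \tag{A.5}
$$
In Lemmas A.3–A.5, $q$ is any exponent allowed in Theorem 3.1. In particular, $q=1$ is always available.

**Lemma A.3.** *With $\lambda_q=\lambda-(q-1)\sigma^2/2>0$,*
$$
\|D_t\|_q\le Ce^{-\lambda_qt}+C\int_0^te^{-\lambda_q(t-r)}\|\dot m_r\|_q\,dr. \tag{A.6}
$$
*Moreover, there is $C_0\ge1$ such that, on $\Omega_N$ and for $s\le t$,*
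$$
\mathbb E[W_t\mid\mathcal A_s]\le C_0e^{-c(t-s)}W_s+C_0. \tag{A.7}
$$

*Proof.* Each component of $G_{r,t}$ is independent of $\mathcal A_r$ and has $L^q$ norm $e^{-\lambda_q(t-r)}$. Minkowski's inequality in (A.5) gives (A.6). Its conditional version and Lemma A.2 give
$$
\mathbb E[|X_t|^q\mid\mathcal A_s]^{1/q}\le Ce^{-\lambda_q(t-s)}|X_s|+C.
$$
By (A.1), there is $C_1$ such that $|y|\ge C_1(1+|x|)$ implies $\mathcal F(y)-\mathcal F(x)\ge1$, and hence $S^\beta(x,y)\ge2\psi(\beta)>0$. We also have $\frac d{dt}|Y_t|\le\nu S_t(|X_t|-|Y_t|)$. Whether or not $|Y_t|\ge C_1(1+|X_t|)$, it follows that
$$
\tfrac d{dt}|Y_t|\le-2\nu\psi(\beta)|Y_t|+C(1+|X_t|).
$$
Integrating and applying Minkowski's inequality once more proves (A.7). ∎

We now show that all personal bests enter $K$. The proof combines a drift condition with a uniform chance of success, following the proof of Harris' theorem in [13].

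**Lemma A.4.** *For all $t\ge0$, $\bar{\mathbb E}[(1+W_t)\chi_t]\le Ce^{-ct}$.*

*Proof.* We work on $\Omega_N$ and put $R=4C_0$.

**Step 1.** We claim that for every sufficiently large $T$ there is $\varpi\in(0,1]$ such that, for all $s$,
$$
\mathbb P(Y_{s+T}\in K\mid\mathcal A_s)\ge\varpi\qquad\text{on }\{W_s\le R\}. \tag{A.8}
$$
For $\zeta\in(0,1/2]$, let $E$ be the event that every component of $\sigma(B_t-B_s)+\sigma^2(t-s)/2$ stays in $[-\zeta,\zeta]$ for $t\in[s,s+T]$. This event is independent of $\mathcal A_s$, and its probability $\varpi$ is positive and independent of $s$. On $E$, the components of $G_{r,t}$ differ from $e^{-\lambda(t-r)}$ by at most $4\zeta e^{-\lambda(t-r)}$, for $s\le r\le t\le s+T$.

Replace $G_{r,t}$ by $e^{-\lambda(t-r)}$ in (A.5) and integrate by parts. Since $|X_s|,|Y_s|\le R$ and $|\dot m|\le C$, we obtain on $E$
$$
\Big|X_t-\lambda\int_s^te^{-\lambda(t-r)}m_r\,dr\Big|\le Re^{-\lambda(t-s)}+CR\zeta,\qquad s\le t\le s+T,
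$$
with $C$ independent of $T$. The integral term is a convex combination of $0$ and the points $m_r$, so it lies in $K_{\delta/2}$. We can thus fix $\zeta$ and $T_1$, independently of $T$, such that $X_t\in K_{3\delta/4}$ on $[s+T_1,s+T]$. By the same bound and (A.2), $|X_t|+|Y_t|\le CR$ on $[s,s+T]$.

Suppose that $E$ occurs and $Y_{s+T}\notin K$. By Lemma A.1, $Y$ is outside $K$ on all of $[s,s+T]$. Hence $S_t\ge2\psi(\beta\delta/4)$ on $[s+T_1,s+T]$, and (A.2) gives
$$
\operatorname{dist}(Y_{s+T},K_{3\delta/4})\le CR\,e^{-2\nu\psi(\beta\delta/4)(T-T_1)}.
$$
For large $T$ this forces $Y_{s+T}\in K$, a contradiction. This proves (A.8).

**Step 2.** Take $T$ so large that also $C_0e^{-cT}\le1/2$ in (A.7). Put $\epsilon=\varpi/(2C_0)$ and $U_t=(1+\epsilon W_t)\chi_t$. Since $\chi$ is non-increasing,
$$
\mathbb E[U_{s+T}\mid\mathcal A_s]\le\chi_s\big(1-\varpi\mathbf 1_{\{W_s\le R\}}+\tfrac12\epsilon W_s+\epsilon C_0\big).
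$$
If $W_s\le R$, the right-hand side is at most $(1-\varpi/2)U_s$. If $W_s>R$, then $\epsilon W_s>2\varpi$, and it is at most
$$
\chi_s\big(1+\tfrac34\epsilon W_s\big)\le\frac{1+3\varpi/2}{1+2\varpi}\,U_s.
$$
Thus $\bar{\mathbb E}U_{kT}$ decays geometrically in $k$. Estimate (A.7) and the monotonicity of $\chi$ cover the intermediate times. ∎

The last lemma is the central estimate. It bounds the spread of the personal best values by the improvements $u_t$ that the memory is currently receiving. Write
$$
\bar e(t)=\bar{\mathbb E}f_t,\qquad a(t)=\bar{\mathbb E}u_t.
$$

**Lemma A.5.** *On $\Omega_N$,*
$$
\mathcal F(m_t)\le e_t+C\langle\chi_t\rangle. \tag{A.9}
$$
*Moreover, there is $\mu>0$ such that, for $0\le s\le t$,*
$$
\bar{\mathbb E}(e_t-f_s)_+\le C\,b(t),\qquad b(t):=a(t)+\int_0^te^{-\mu(t-r)}a(r)\,dr+e^{-\mu t}. \tag{A.10}
$$

*Proof.* Let $\tilde m_t=\langle(1-\chi_t)Y_tw(Y_t)\rangle/\langle w(Y_t)\rangle$. This is a weighted average of the points $(1-\chi_t)Y_t\in K$. Since $yw(y)$ is bounded, $|m_t-\tilde m_t|\le C\langle\chi_t\rangle$. Furthermore,
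$$
\mathcal F(\tilde m_t)\le\frac{\langle f_t\,w(Y_t)\rangle}{\langle w(Y_t)\rangle}\le\langle f_t\rangle.
$$
The first inequality is Jensen's. The second is Chebyshev's association inequality, because $f_t$ is a non-decreasing and $w(Y_t)$ a decreasing function of $\mathcal F(Y_t)$. Lipschitz continuity on $K$ gives (A.9).

The function $\min\{\mathcal F,\delta\}$ is globally Lipschitz and equals $\mathcal F$ at $m_t$. Hence
$$
f_t\le u_t+\delta\chi_t+\min\{\mathcal F(X_t),\delta\}\le u_t+\delta\chi_t+\mathcal F(m_t)+C|D_t|.
$$
Now $f_s\ge f_t$, and $f_t-e_t$ has average zero. Together with (A.9), this yields
$$
\langle(e_t-f_s)_+\rangle\le\langle(e_t-f_t)_+\rangle=\langle(f_t-e_t)_+\rangle\le C\langle u_t+\chi_t+|D_t|\rangle.
$$
Take expectations on $\Omega_N$. Bound $\bar{\mathbb E}|D_t|$ by (A.6) with $q=1$ and the first inequality in (A.3). Lemma A.4 controls all terms containing $\chi$, and (A.10) follows for small $\mu$. ∎

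### A.2 Proof of Proposition 3.1

The compact sets $K_\delta$ decrease to $\{0\}$ as $\delta\downarrow0$. For small $\delta$, they lie in a ball on which $\mathcal F$ is convex, so condition 1 holds.

Choose $r>0$ with $\{|x|\le2r\}\subset K_{\delta/2}$. By (A.1) and uniqueness of the minimizer, $|y|\le r+\Lambda\mathcal F(y)$ for some $\Lambda>0$ and all $y$. Condition 2 then holds with $h=\min\{r/\Lambda,\delta\}$. For $\alpha>\alpha_0$, condition 3 follows from
$$
\int_{K_\delta}w\,d\rho_0\ge e^{-\alpha h/2}\rho_0(K_{h/2})>e^{-\alpha h}.
$$
If $\mathcal F$ is convex, conditions 1 and 2 hold for every $\delta$ with $h=\delta/2$. For any $\alpha>0$, condition 3 holds once $\delta$ is large.

For finite $N$, the coefficients of (3.1) are locally Lipschitz. They grow at most linearly because $|m_t|\le\max_i|Y_t^i|$, so a global solution exists.

For $N=\infty$, we use a fixed point argument on the consensus path, as in [3, 6]. Let $\mathcal C$ be the set of paths $[0,\infty)\to K_{\delta/2}$ whose Lipschitz constant is at most the last constant in (A.3). It is convex, and compact for locally uniform convergence. Given $\phi\in\mathcal C$, solve (3.1) with $\phi$ in place of $m$, and let $\mathcal T\phi$ be the consensus path of the resulting $Y$. By Lemma A.2, $\mathcal T\phi\in\mathcal C$.

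If $\phi_n\to\phi$, the solutions of the linear equation for $X$ converge locally uniformly in probability. By Grönwall's inequality, so do the corresponding $Y$. Since $w(y)$ and $yw(y)$ are bounded and continuous, $\mathcal T\phi_n\to\mathcal T\phi$ pointwise, and hence in $\mathcal C$. The Schauder–Tychonoff theorem provides a fixed point. ∎

### A.3 Proof of Theorem 3.1

Here $N=\infty$, so $m_t$ and $e_t$ are deterministic. By Lemma A.1, $e_t$ decreases to a limit $e_\infty\ge0$.

**Step 1: $f_s\ge e_\infty$ almost surely, for every $s$.** Lemma A.1 gives
$$
\int_0^\infty\mathbb E[u_t\psi(\beta u_t)]\,dt\le\frac\delta{2\nu}.
$$
By A4, for every $\epsilon>0$ we have $a(t)\le\epsilon+\mathbb E[u_t\psi(\beta u_t)]/\psi(\beta\epsilon)$. Hence $\int_t^{t+1}a\to0$ as $t\to\infty$, and so $\int_t^{t+1}b\to0$. By (A.10),
$$
\mathbb E(e_\infty-f_s)_+\le C\liminf_{t\to\infty}b(t)=0.
$$

**Step 2: $e_\infty=0$.** By Step 1, it suffices to find, for each $\epsilon>0$, a time $s$ with $\mathbb P(\mathcal F(Y_s)<\epsilon)>0$. In case (a), take $s=0$.

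In case (b), $m_0$ is the barycenter of a measure with the same support as $\rho_0$. It lies in the interior of that support, since otherwise a supporting hyperplane would carry all the mass. Thus $x_0=(1-1/g)m_0$ belongs to $\operatorname{supp}\rho_0$ for some $g>1$. Rewrite (A.5) as
$$
X_t=m_0+G_{0,t}\otimes(X_0-m_0)+\int_0^t(1-G_{r,t})\otimes\dot m_r\,dr.
$$
Because $m$ is deterministic, this formula defines $X$, and then $Y$, as a continuous function of $(X_0,B)$ in the uniform norm on each bounded interval.

Evaluate this function at $X_0=x_0$ and at the continuous path $B$ for which every component of $G_{0,t}$ equals $g^{\min\{t/\tau,1\}}$. Such a path exists for each $\tau>0$, since $\sigma>0$. For $t\ge\tau$ we obtain
$$
X_t=z:=\int_0^\tau(1-G_{r,\tau})\otimes\dot m_r\,dr,\qquad|z|\le Cg\tau.
$$
Choose $\tau$ so small that $\mathcal F(z)<\epsilon$. If $\mathcal F(Y_t)\ge\epsilon$ for all $t\ge\tau$, then $S_t$ is bounded below, and (A.2) gives $Y_t\to z$, a contradiction. So $\mathcal F(Y_s)<\epsilon$ for some $s$.

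This strict inequality persists on a neighborhood of the chosen pair $(x_0,B|_{[0,s]})$. The neighborhood has positive probability, by independence and the full support of Wiener measure.

**Step 3: conclusion.** Since $f_t$ is monotone and $\mathbb Ef_t\to0$, we have $f_t\to0$, and therefore $Y_t\to0$, almost surely. Bounded convergence gives $\mathbb E[|Y_t|^q(1-\chi_t)]\to0$, and Lemma A.4 gives $\mathbb E[|Y_t|^q\chi_t]\to0$. By (A.9), $\mathcal F(m_t)\to0$, so $m_t\to0$. Finally, $|\dot m_t|\le Ce_t\to0$, and (A.6) yields $\|X_t-m_t\|_q\to0$. ∎

### A.4 Proof of Theorem 3.2

By monotonicity, the bounds (3.2) extend to any bounded range of $s$, with a smaller constant.

**Step 1: the initial sample.** Let $s_j=2^{-j}\delta$ for $j\ge1$. Let $\epsilon_N$ be the largest $s_j$ for which
$$
\langle\mathbf 1_{K_{s_j}}(X_0)\rangle<\tfrac12\rho_0(K_{s_j}),
$$
with $\epsilon_N=0$ if there is none. Then $\epsilon_\infty=0$. For finite $N$, Chernoff's bound gives
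$$
\mathbb E\epsilon_N\le\sum_{j\ge1}s_je^{-cNs_j^\kappa}\le CN^{-1/\kappa}.
$$
If $e_t>4\epsilon_N$, choose $j$ with $e_t/4<s_j\le e_t/2$. Then $s_j>\epsilon_N$, and so
$$
\langle(e_t-f_0)_+\rangle\ge\tfrac14e_t\,\rho_0(K_{s_j})\ge c\,e_t^{\kappa+1}.
$$
In all cases, therefore, $e_t\le4\epsilon_N+C\langle(e_t-f_0)_+\rangle^{1/(\kappa+1)}$. Jensen's inequality and (A.10) give
$$
\bar e(t)\le C_2N^{-1/\kappa}+C\,b(t)^{1/(\kappa+1)} \tag{A.11}
$$
for a constant $C_2$, which we now fix.

**Step 2: a differential inequality.** By Lemma A.1, $\bar e$ is Lipschitz. By the same lemma, (3.2) and Jensen's inequality, $-\bar e'\ge c\,a^{p+1}$ almost everywhere. Define
$$
J(t)=e^{-\mu t}-\int_0^te^{-\mu(t-r)}\bar e'(r)\,dr.
$$
Then $0<J\le1+\delta$ and $J'=-\mu J-\bar e'$. Hölder's inequality in the definition of $b$ gives $b^{p+1}\le C(-\bar e'+J)$.

Put $n=(\kappa+1)(p+1)=1+1/\theta$ and $H=\bar e-C_2N^{-1/\kappa}$. Since $H$ is non-increasing, $\{H>0\}$ is an initial interval of time, possibly empty. On this interval, (A.11) gives $H^n\le C(-\bar e'+J)$. Hence $V=2H+J$ satisfies
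$$
V'=\bar e'-\mu J\le-c(H^n+J)\le-cV^n,
$$
where the last step uses the boundedness of $J$. As $V(0)\le1+2\delta$, integration gives $H\le V\le C(1+t)^{-\theta}$ on this interval. Outside it, $H\le0$. We conclude that
$$
\bar e(t)\le C\,\mathcal R(t,N)\qquad\text{for all }t\ge0. \tag{A.12}
$$
Together with (A.9) and Lemma A.4, this proves the first estimate.

**Step 3: distances.** By compactness, the growth condition gives $|x|^\gamma\le C\mathcal F(x)$ on $K$. With $\iota=\min\{1,q/\gamma\}$, it follows that $|x|^q\le C\mathcal F(x)^\iota$ on $K$. Jensen's inequality and Lemma A.4 then give
$$
\bar{\mathbb E}|m_t|^q+\bar{\mathbb E}|Y_t|^q\le C\,\mathcal R(t,N)^\iota.
$$
By (A.3), $\bar{\mathbb E}|\dot m_r|^q\le C\bar e(r)$. Inserting (A.12) into (A.6) yields $\bar{\mathbb E}|D_t|^q\le C\mathcal R(t,N)$. Since $X_t=m_t+D_t$ and $\mathcal R\le2$, the second estimate follows. ∎

### A.5 Proof of Theorem 3.3

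**Step 1: pathwise bounds.** The memory moves only when $|X_t|<|Y_t|$, and $S_t\le2\beta Y_t^2$. While $Y_t>0$, we therefore have $0\le-\dot Y_t\le4\nu\beta Y_t^3$, so that $Y_t^{-2}\le Y_0^{-2}+8\nu\beta t$. Hence $0<Y_t\le\ell$ at all times. With $\tau(r)=1/(16\nu\beta r^2)$, we also obtain
$$
Y_0\ge2r\quad\Longrightarrow\quad Y_t\ge r\ \text{ for }t\le\tau(r). \tag{A.13}
$$
Since $2\alpha\ell^2\le1$, differentiation gives
$$
\dot m_t=\frac{\big\langle\dot Y_t\,w(Y_t)\,\big(1-2\alpha Y_t(Y_t-m_t)\big)\big\rangle}{\langle w(Y_t)\rangle}\le0.
$$
By (A.5), $D_t\ge G_{0,t}D_0\ge-\ell G_{0,t}$. In particular, the particles with $X_0\ge m_0$ satisfy $X_t\ge m_t$ at all times. Moreover, every particle satisfies
$$
-\dot Y_t\le2\nu\ell\,G_{0,t}\qquad\text{whenever }Y_t\le m_t. \tag{A.14}
$$

**Step 2: an event of probability at least $1/2$.** Let $\Gamma$ be the event on which
$$
m_0\ge c_0,\qquad\langle\mathbf 1_{\{X_0\ge m_0\}}\rangle\ge c_0,\qquad\Big\langle\int_0^\infty e^{\lambda s/2}G_{0,s}\,ds\Big\rangle\le\frac1{c_0},\qquad\sup_{r>0}\frac{\langle\mathbf 1_{\{X_0\le r\}}\rangle}{r^{2\kappa}}\le\frac1{c_0}.
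$$
We claim that $\mathbb P(\Gamma)\ge1/2$ for all $N$ if $c_0>0$ is small. For $N=\infty$, the conditions are deterministic and hold for small $c_0$.

For finite $N$, draw the initial points from one infinite independent sequence. The first two quantities are positive for each $N$ and converge almost surely to positive limits, so their infima over $N$ are positive. The third quantity has mean $2/\lambda$, and Markov's inequality applies. For the fourth we use Daniels' theorem [7]: the empirical distribution function $F_N$ of $N$ independent uniform variables on $[0,1]$ satisfies $\mathbb P(\sup_{v>0}F_N(v)/v\ge M)=1/M$ for $M\ge1$. Applying it to $(X_0/\ell)^{2\kappa}$ completes the proof of the claim.

From now on we work on $\Gamma$. For every $r>0$,
$$
\Big\langle\int_{\tau(r)}^\infty G_{0,s}\,ds\Big\rangle\le c_0^{-1}e^{-\lambda\tau(r)/2}\le Cr^{2\kappa+1}. \tag{A.15}
$$

**Step 3: the spread of the personal bests.** Fix $t$ and put $r=m_t$. If $s\le t$ and $Y_s<r$, then $Y_s<m_s$, and (A.14) applies. Together with (A.13), this gives
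$$
(r-Y_t)_+\le r\,\mathbf 1_{\{Y_0\le2r\}}+2\nu\ell\int_{\tau(r)}^\infty G_{0,s}\,ds.
$$
The average of the right-hand side is at most $Cr^{2\kappa+1}$. Since $\langle(Y_t-m_t)w(Y_t)\rangle=0$ and $e^{-1/2}\le w(Y_t)\le1$, we obtain
$$
\langle(Y_t-m_t)_+\rangle\le e^{1/2}\langle(m_t-Y_t)_+\rangle\le Cm_t^{2\kappa+1}. \tag{A.16}
$$

**Step 4: the bound in time.** Let $z$ solve
$$
\dot z_t=-v(z_t,t),\qquad z_0=m_0,\qquad v(y,t)=2\nu(y-m_t)_+\,\psi\big(\beta(y^2-m_t^2)\big).
$$
Since $m$ is non-increasing and $v(y,t)=0$ for $y\le m_t$, we have $z_t\ge m_t$. A particle with $X_0\ge m_0$ has $X_t\ge m_t>0$, and hence $\dot Y_t\ge-v(Y_t,t)$. By comparison, it satisfies $Y_t\ge z_t$.

These particles form a fraction at least $c_0$ of the population, so (A.16) gives $z_t-m_t\le Cm_t^{2\kappa+1}$. It follows that $z_t\le Cm_t$ and
$$
-\dot z_t\le C(z_t-m_t)^{p+1}z_t^p\le Cz_t^{(2\kappa+1)(p+1)+p}=Cz_t^{1+2/\theta}.
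$$
Integrating from $z_0\ge c_0$ yields $m_t^2\ge cz_t^2\ge c(1+t)^{-\theta}$.

**Step 5: the bound in $N$.** Let $N<\infty$. The last condition defining $\Gamma$ implies $\min_iY_0^i\ge(c_0/N)^{1/(2\kappa)}$. Put $r=c_1N^{-1/(2\kappa)}$, with $2c_1\le c_0^{1/(2\kappa)}$. By (A.13), $\min_iY_t^i\ge r$ up to time $\tau(r)$.

A particle attaining the minimum has $Y_t^i\le m_t$. By (A.14) and (A.15), the total later decrease of the minimum is therefore at most
$$
2\nu\ell\sum_{i=1}^N\int_{\tau(r)}^\infty G_{0,s}^i\,ds\le CNr^{2\kappa+1}=Cc_1^{2\kappa}r.
$$
For small $c_1$ this is at most $r/2$, so $m_t\ge r/2$ at all times.

Steps 4 and 5 give $m_t^2\ge c\,\mathcal R(t,N)$ on $\Gamma$. On the same event, a fraction at least $c_0$ of the particles satisfies $X_t\ge m_t$ and $Y_t\ge m_t$. Taking expectations proves the theorem. ∎

### A.6 Proof of Theorem 3.4

**Step 1: labeling and confinement.** Draw at the start a uniform ranking of the particles, independently of the initial points and the noise. Always discard the active particles of last rank. Given the past of the algorithm, the ranking among the active particles remains uniform, so this procedure has the law described in Section 2.2.

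Label the particles by rank. Then $I_k=\{1,\dots,N_k\}$, and the initial points and noises are still independent with their original laws. For notational convenience, discarded particles keep following (2.1) without contributing to $m_k$.

Let $\Omega'$ be the event that $n^{-1}\sum_{i\le n}w(x_i^0)\ge e^{-\alpha h}$ for all $N_{\min}\le n\le N_0$. Hoeffding's inequality and a union bound give $\mathbb P(\Omega')\ge1-Ce^{-cN_{\min}}$. Each sequence $\mathcal F(y_i^k)$ is non-increasing, with limit $\varphi_i=\inf_k\mathcal F(x_i^k)$. The computation (A.4) therefore shows that $m_k\in K_{\delta/2}$ for all $k$ on $\Omega'$.

**Step 2: tightness.** Put $A=1-\lambda-\sigma\xi$. Since $\mathbb E\log|A|<0$, there is $s\in(0,1]$ with $\mathbb E|A|^s<1$. With $A_i^k=1-\lambda-\sigma\xi_i^k$, the update reads
$$
x_i^{k+1}=m_k+A_i^k\otimes(x_i^k-m_k). \tag{A.17}
$$
Subadditivity of $|\cdot|^s$ gives, for each coordinate $j$,
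$$
\mathbb E\big[\mathbf 1_{\Omega'}|(x_i^{k+1})_j|^s\big]\le\mathbb E|A|^s\;\mathbb E\big[\mathbf 1_{\Omega'}|(x_i^k)_j|^s\big]+C.
$$
The same recursion holds after intersecting $\Omega'$ with $\{|x_i^0|\le M\}$, and the moments on that event are then bounded uniformly in $k$. Since $M$ is arbitrary,
$$
\lim_{R\to\infty}\ \sup_k\,\mathbb P\big(\Omega'\cap\{|x_i^k|>R\}\big)=0.
$$

**Step 3: comparison with the consensus point.** Fix $\epsilon,R>0$. Since $\sigma>0$, the vector $A_i^k$ is arbitrarily small with positive probability. By (A.17), on $\Omega'\cap\{|x_i^k|\le R\}$, the event $\mathcal F(x_i^{k+1})\le\mathcal F(m_k)+\epsilon$ has conditional probability at least some $\varpi>0$ given the past, uniformly in $k$. Therefore
$$
\varpi\,\mathbb P\big(\Omega',\ |x_i^k|\le R,\ \mathcal F(y_i^k)>\mathcal F(m_k)+2\epsilon\big)\le\mathbb P\big(\mathcal F(y_i^k)-\mathcal F(y_i^{k+1})>\epsilon\big).
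$$
The right-hand side tends to zero because $\mathcal F(y_i^k)$ converges. By Step 2, $(\mathcal F(y_i^k)-\mathcal F(m_k))_+\to0$ in probability on $\Omega'$. Passing to an almost surely convergent subsequence, we find that on $\Omega'$
$$
\max_i\varphi_i\le\limsup_{k\to\infty}\mathcal F(m_k)\le\delta/2.
$$

**Step 4: conclusion.** By Step 3, all personal bests eventually lie in $K$. The size $N_k$ is eventually equal to $|I_\infty|$. Jensen's and Chebyshev's inequalities, used as in Lemma A.5, give
$$
\max_{i\in I_\infty}\varphi_i\le\limsup_{k\to\infty}\mathcal F(m_k)\le\frac1{|I_\infty|}\sum_{i\in I_\infty}\varphi_i.
$$
Hence all $\varphi_i$ with $i\in I_\infty$ equal the upper limit, which is the first claim.

This common value is at most $\delta$, and at most $\min_{i\le N_{\min}}\mathcal F(x_i^0)$. Under the first condition in (3.2), its expectation on $\Omega'$ is bounded by
$$
\int_0^\delta\big(1-\rho_0(K_s)\big)^{N_{\min}}ds\le\int_0^\infty e^{-cN_{\min}s^\kappa}ds=CN_{\min}^{-1/\kappa}.\qquad∎
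$$
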